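# Asynchronous functional quantile regression with separately scheduled covariates: minimax rates from sparse to dense visits

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal imaging studies, the outcome and each imaging modality often follow different schedules. We determine, up to logarithmic factors, the minimax prediction rate of functional linear quantile regression in this setting. Each of $p$ functional covariates is recorded without error at its own $M$ independent random times, and the response is recorded a bounded number of times. No model is fitted to the covariates. Their paths are bounded in a Hölder class of order $r$ in time and satisfy a moment comparison. The conditional response density has Sobolev smoothness $\alpha-1/2$ and is bounded below near the quantile. The covariance eigenvalues in the reproducing kernel Hilbert space are $O(\nu^{-2k})$. The result covers all fixed $p\ge1$, $r>0$, $\alpha>1$ and $k>1/2$, uniformly in $M$. For $r\ge2$ and $M\ge3$ the rate is
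$$n^{-k/(2k+1)}+(nM^{rp})^{-1/\{2+1/k+(p-1)/\alpha\}}.$$
For fixed $M$, the exponent for synchronous data is attainable if and only if $p=1$, $M\ge3$ and $r\ge2$. In all other cases we find the growth exponent of $M$ that restores it. The upper bound is attained, for known smoothness, by an estimator whose time bandwidths depend on the Fourier frequency of the quantile score.

**KEYWORDS:** asynchronous longitudinal functional data, minimax rate, phase transition, quantile regression, reproducing kernel Hilbert space

## 1 | INTRODUCTION

In the Alzheimer's Disease Neuroimaging Initiative, brain scans and cognitive tests take place at different times. Li et al. (2023) regressed test scores on curves extracted from the scans, using a kernel-weighted least squares criterion in a reproducing kernel Hilbert space (RKHS). They obtained the rate $n^{-4k/\{5(2k+1)\}}$ in place of the usual $n^{-k/(2k+1)}$ and attributed the difference to asynchrony. They proposed three problems for future work: quantile regression, several functional covariates, and many time points. Behind all three lies a question that an upper bound cannot answer: how much accuracy does asynchrony itself destroy, and which study designs avoid the loss?

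We answer this question for the model
$$Q_\tau\{Y(t)\mid X_1,\dots,X_p\}=\sum_{j=1}^p\int_0^1X_j(t,u)\beta_{0j}(u)\,du,\tag{1}$$
where $Q_\tau$ is the conditional quantile at a fixed level $\tau\in(0,1)$. For each of $n$ independent and identically distributed subjects, we observe responses $Y_1,\dots,Y_L$ at times $T_1,\dots,T_L$. The $j$th covariate is observed at its own times $S_{j1},\dots,S_{jM}$, and we call these observations scans. Variables that are always recorded together, such as several regions of one image, count as one covariate. The numbers $p$ and $L$ are fixed, while $M$ may depend on $n$ in any way.

Work on asynchronous data has concentrated on conditional means. Xiong and Dubin (2010) used binning. Cao et al. (2015) introduced kernel-weighted estimating equations, with rates approaching $n^{-2/5}$ for a finite-dimensional coefficient. Li et al. (2022, 2023) treated functional covariates, and Sun et al. (2023) treated a mixture of synchronous and asynchronous covariates. Chang et al. (2023) reached the root-$n$ rate in a linear mean model by imputing the covariate through functional principal components. Such imputation relies on linearity. The quantile score is discontinuous and involves all $p$ covariates at the same instant.

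For synchronous functional quantile regression, Kato (2012) obtained minimax rates, and Battagliola et al. (2023) developed longitudinal methods. Transitions from sparse to dense sampling are known for mean curves (Cai & Yuan, 2011) and functional linear regression (Yan & Yao, 2026). The latter concerns sampling in the argument $u$, whereas our difficulty lies in $t$. We know of no earlier minimax result for (1) with asynchronous data, even for one scalar covariate.

We make three contributions. First, we construct an observable substitute for the synchronous quantile score and turn it into an estimator that needs neither the covariate law nor the visit densities. Second, we prove a lower bound that matches its risk up to logarithms, for every $p$, $M$ and degree of smoothness under the assumptions of Section 3. Third, we draw consequences for design. Within this model, three scans of twice differentiable paths on a common schedule remove the polynomial loss, although no scan coincides with a response. With two or more separate schedules, no fixed number of scans and no finite degree of path smoothness can do so.

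Several ingredients are borrowed. Flat-top kernels are as in Politis and Romano (1999). Coupled differences and sparse tensor products come from multilevel and multi-index integration (Giles, 2008; Haji-Ali et al., 2016; Smolyak, 1963). Wang et al. (2012) corrected the quantile loss for measurement errors with a specified distribution. One of our lower bounds adapts the oscillating perturbations used in deconvolution (Dattner et al., 2011; Fan, 1991).

Section 2 defines the estimator, Section 3 bounds its risk, and Section 4 gives the lower bound and its consequences. The proofs are in the Supporting Information at the end.

## 2 | RKHS-BASED ESTIMATION

### 2.1 | RKHS

Let $\beta_{0j}$ belong to a separable RKHS $\mathcal H_j$ with continuous kernel $\mathcal K_j$, and put $Z_j(t)=\int X_j(t,u)\mathcal K_j(u,\cdot)\,du$, as in Yuan and Cai (2010). Write $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_p$ and $Z=(Z_1,\dots,Z_p)$. The right side of (1) is then $\langle Z(t),\beta_0\rangle$. Only this Hilbert structure is used, so an intercept and scalar covariates can be included as coordinates.

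Write $(T,Y)=(T_1,Y_1)$ and $\Sigma=E\{Z(T)\otimes Z(T)\}$. Errors are measured in the prediction norm $\|v\|_\Sigma^2=E\langle Z(T),v\rangle^2$. Set
$$r_0=\min(r,1),\qquad d=\lceil r\rceil-1,\qquad \Lambda=M^{-r}.$$
For a function $h$ of time, $\|h\|_r$ is the maximum of the supremum norms of $h,\dots,h^{(d)}$ and the Hölder constant of $h^{(d)}$ of order $r-d$. We normalize so that $\|Z\|_r\le1$ and $\|\beta_0\|\le1$. Response times lie in $[\varrho,1-\varrho]$ for a fixed $\varrho\in(0,1/2)$. Throughout, $\eta$ is a smooth even function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$.

### 2.2 | Estimation

For $|x|\le1$, the Fourier series of the square wave gives
$$\mathbb 1\{y\le x\}-\tau=\sum_{m\in\mathbb Z}a_m(y)e^{\mathrm imx},\tag{2}$$
with remainder tending to zero in $L^2(dy)$. Here
$$a_0(y)=\{1-\eta(y/2)\}\mathbb 1\{y<0\}+\tfrac12\eta(y/2)-\tau,\qquad a_m(y)=\frac{\eta(y/2)e^{-\mathrm imy}}{\mathrm i\pi m}\quad(m\text{ odd}),$$
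and the other coefficients vanish. At $x=\langle Z(T),\beta\rangle$, each exponential factors over the covariates. We estimate each factor from the scans of its own covariate. The construction uses one response per subject and a target accuracy $\varepsilon\in[1/n,1]$.

**Step 1: Localization.** Write times near $T$ as $T+\varrho w/M$, with $w\in I=[-1/2,1/2]$. Let $I_1=I_2=I_3=I$, and fix disjoint closed intervals $I_4,\dots,I_{d+4}\subset I$ of positive length. Put $N_0=d+4$ if $M\ge d+4$, and $N_0=\min(M,3)$ otherwise.

For each covariate, form at random $N_0$ disjoint groups of $\lfloor M/N_0\rfloor$ scans. From group $l$, select at random a scan whose local time $W_l$ lies in $I_l$. A subject for whom some selection is impossible contributes zero.

If $M\ge d+4$, let $P_j$ be the polynomial of degree at most $d$ interpolating the scans at $W_4,\dots,W_{d+4}$. Otherwise let $P_j=0$. Define
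$$\tilde Z_j(w)=Z_j(T+\varrho w/M)-P_j(w)+P_j(0).$$
Then $\tilde Z_j(0)=Z_j(T)$, and there is a known constant $C_1\ge1$ such that
$$\|\langle\tilde Z_j-\tilde Z_j(0),v_j\rangle\|_r\le C_1\Lambda\,\|\langle Z_j,v_j\rangle\|_r\qquad(v_j\in\mathcal H_j).\tag{3}$$
Indeed, interpolation reproduces the Taylor polynomial at $w=0$. The Taylor remainder has norm at most $\Lambda\|\langle Z_j,v_j\rangle\|_r$, and interpolation at separated nodes is a bounded operation. For $M<d+4$, (3) holds because $\Lambda$ is bounded below.

**Step 2: One covariate and one frequency.** For frequency $m$, set
$$\bar m=\max(1,|m|),\qquad\omega=C_1\Lambda\bar m,\qquad b_l=2^{-l}\min(1,\omega^{-1/r_0})\quad(l\ge0).$$
Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-2,2]$. Let $K_b(w)$ be $b^{-1}K(w/b)$ plus the constant that makes $\int_IK_b=1$. Put $\dot K_l=K_{b_l}-K_{b_{l-1}}$.

For a function $h=ze^{\mathrm i\varphi}$ on $I$, define $D_0h=K_{b_0}(W_1)h(W_1)$ and
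$$D_lh=\Gamma\Big\{\dot K_l(W_1)(h-h^\circ)(W_1)+\int_I\dot K_lh^\circ\Big\}\qquad(l\ge1).\tag{4}$$
The pair $(h^\circ,\Gamma)$ is taken from the available row of least cost in Table 1.

**TABLE 1** Control variates in (4), with $b=b_l$. The functions $z^\circ$ and $\varphi^\circ$ are the affine interpolants of $z$ and $\varphi$ at $W_2,W_3$.

| Available when | $h^\circ$ | $\Gamma$ | Cost |
|---|---|---|---|
| always | $0$ | $1$ | $b^{-1}$ |
| $M\ge2$ | $h(W_2)$ | $1$ | $\omega^2b^{-1}$ |
| $M\ge2$ | $h(W_2)$ | $4b^{-1}\mathbb 1\{W_2\in[b/4,b/2]\}$ | $\omega^2b^{2r_0-2}$ |
| $M\ge3$, $r>1$ | $z^\circ e^{\mathrm i\varphi^\circ}$ | $16b^{-2}\mathbb 1\{W_2,-W_3\in[b/4,b/2]\}$ | $\omega^2b^{2\min(r,2)-3}$ |

The benefit of repeated scans is summarized by the following maximum over integers:
$$\theta=\max_{0\le q\le\min(M-1,2)}\{\min(r,q)-q/2\}\in[0,1].\tag{5}$$
Define sizes $\sigma_l$ and costs $\gamma_l$ by
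$$\sigma_0=1,\quad\gamma_0=b_0^{-1},\qquad\sigma_l=\omega b_l^r,\quad\gamma_l=\min(b_l^{-1},\omega^2b_l^{2\theta-1})\quad(l\ge1).$$
For $l\ge1$, $\gamma_l$ is the least available cost. This includes $M=1$, where $\omega\ge1$.

**Step 3: The corrected score.** Let $h_j=\exp(\mathrm im\langle\tilde Z_j,\beta_j\rangle)$. For $\mathbf l=(l_1,\dots,l_p)$, let $\Psi_{m,\mathbf l}$ have $j$th block
$$D_{l_j}(\tilde Z_jh_j)\prod_{j'\ne j}D_{l_{j'}}h_{j'},$$
where each factor uses the scans of its own covariate. We retain only terms of size at least $\varepsilon$:
$$\Psi(\beta)=\operatorname{Re}\sum_ma_m(Y)\sum_{\mathbf l\in\mathcal I_m}\Psi_{m,\mathbf l},\qquad\mathcal I_m=\Big\{\mathbf l:\ \bar m^{-\alpha}\prod_j\sigma_{l_j}\ge\varepsilon\Big\}.\tag{6}$$
Since $\sigma_l\le2^{-rl}$, the number of terms is polynomial in $n$.

**Step 4: Iteration.** Let $t_n=\lceil\log^3n\rceil$, and split the subjects into $2t_n+1$ batches of size $N=\lfloor n/(2t_n+1)\rfloor$. From the first batch, compute the block diagonal operator $A$ whose $j$th block is the average of $Z_j(S_{j1})\otimes Z_j(S_{j1})$ plus $\lambda$ times the identity, where $\lambda=\varepsilon^2\log^6n$.

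Each iteration uses two fresh batches. From the times $S_{j1}$ in one, compute a histogram $\hat g_j$ with $\lceil\sqrt N\rceil$ equal bins. Clip it to $[1/(2C_0),2C_0]$, with $C_0$ as in Section 3. Let $\hat U(\beta)$ be the average over the other batch of $\Psi(\beta)/\prod\hat g_j(S)$, where the product runs over all selected scans. Starting from zero, perform $t_n$ updates
$$\beta\leftarrow\Pi\{\beta-(\log n)^{-1}A^{-1}\hat U(\beta)\},\tag{7}$$
where $\Pi$ projects onto the unit ball of $\mathcal H$ in the norm $\|v\|_A^2=\langle Av,v\rangle$. The last iterate is $\hat\beta$.

The $j$th block of every iterate lies in the span of the observed $Z_j(S)$. Thus the computation is finite dimensional, and no nonconvex criterion has to be minimized.

## 3 | ASYMPTOTIC PROPERTIES

Fix $p,L,\tau,\varrho$, $r>0$, $\alpha>1$, $k\in(1/2,\infty]$ and $C_0\ge1$. Positive constants $c,C$ may depend on these, but not on $n$ or $M$. We write $x\asymp y$ for $c\le x/y\le C$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, so this symbol hides logarithms.

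**Assumption 1.** The response times are independent of $Z$ and have a common marginal density, bounded by $C_0$ and supported in $[\varrho,1-\varrho]$. The scan times are mutually independent and independent of $Z$, the response times and the responses. Each $S_{jl}$ has a density $g_j$ on $[0,1]$ with values in $[1/C_0,C_0]$ and Lipschitz constant at most $C_0$.

**Assumption 2.** We have $\|\beta_0\|\le1$, $\|Z\|_r\le1$ almost surely, and $\sum_jE\|\langle Z_j,v_j\rangle\|_r^2\le C_0\|v\|_\Sigma^2$ for all $v\in\mathcal H$.

**Assumption 3.** The ordered eigenvalues of $\Sigma$ satisfy $\mu_\nu\le C_0\nu^{-2k}$. The case $k=\infty$ means that $\dim\mathcal H\le C_0$, and then $1/k=0$.

**Assumption 4.** Given $Z$ and the response times, each $Y_l$ has $\tau$-quantile $\langle Z(T_l),\beta_0\rangle$. Its conditional density has norm at most $C_0$ in the Sobolev space $H^{\alpha-1/2}(\mathbb R)$, and is at least $1/C_0$ within distance $1/C_0$ of that quantile.

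The moment comparison in Assumption 2 excludes collinearity between covariates and requires directions of small variance to be proportionately smooth in time. It holds, for example, for series expansions with independent centered coefficient processes that have variance bounded below and bounded Sobolev norms of order $r+1$. Assumption 4 makes the density bounded and gives the distribution function about $\alpha$ derivatives. It allows the error law to depend on the entire covariate paths, and it leaves the dependence between repeated responses unrestricted. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4.

Define
$$\kappa_1=\frac{(1-2\theta)_+}{r},\qquad\kappa_2=\frac{p-\theta}{p(r-\theta)+\alpha\theta},\qquad\kappa_3=\frac{p/r_0-1}{\alpha},\qquad\kappa=\max(\kappa_1,\kappa_2,\kappa_3),\tag{8}$$
and the variance inflation factor
$$V(\varepsilon)=1+\Lambda^2(\Lambda/\varepsilon)^{\kappa_1}+\Lambda(\Lambda^\alpha/\varepsilon)^{\kappa}.\tag{9}$$

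Let $E_*$ denote expectation when the selected local times are uniform on their intervals, independently of each other and of $(Z,T,Y)$. For any integrable statistic $H$ of $(T,Y)$ and the selected scans, set to zero when selection fails,
$$E\Big\{H\Big/\prod g_j(S)\Big\}=E_*\{\varpi(T)H\},\qquad c\le\varpi\le C.\tag{10}$$
To see this, let $\rho\asymp1/M$ be the conditional probability, given $T$, that a scan has local time in $I_l$. Group $l$ contributes to $\varpi$ the factor $\{1-(1-\rho)^{\lfloor M/N_0\rfloor}\}\varrho|I_l|/(M\rho)\asymp1$. The target of $\hat U$ is therefore the weighted synchronous score
$$U(\beta)=E\big[\varpi(T)Z(T)\big(\mathbb 1\{Y\le\langle Z(T),\beta\rangle\}-\tau\big)\big].$$

**Theorem 1.** *Uniformly over $\mathcal P$, $\varepsilon\in[1/n,1]$, $\|\beta\|\le1$ and $v\in\mathcal H$,*
$$|\langle E_*\{\varpi(T)\Psi(\beta)\}-U(\beta),v\rangle|\lesssim\varepsilon\|v\|_\Sigma,\qquad E_*\langle\Psi(\beta),v\rangle^2\lesssim V(\varepsilon)\|v\|_\Sigma^2.$$

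At accuracy $\varepsilon$, therefore, $n$ asynchronous subjects do the work of about $n/V(\varepsilon)$ synchronous ones. Let $\varepsilon_n$ solve $n\varepsilon^{2+1/k}=V(\varepsilon)$. For $n\ge3$ it lies in $[n^{-1/2},1]$, and
$$\varepsilon_n\asymp n^{-\frac1{2+1/k}}+\big(nM^{r(2+\kappa_1)}\big)^{-\frac1{2+1/k+\kappa_1}}+\big(nM^{r(1+\alpha\kappa)}\big)^{-\frac1{2+1/k+\kappa}}.\tag{11}$$

**Theorem 2.** *With $\varepsilon=\varepsilon_n$, for all sufficiently large $n$ and all $M\ge1$,*
$$\sup_{\mathcal P}E\|\hat\beta-\beta_0\|_\Sigma^2\le C(\log n)^C\varepsilon_n^2.$$

For $p=1$ and $r=2$, one scan gives $\varepsilon_n\asymp n^{-2k/(5k+2)}$ and three scans give $\varepsilon_n\asymp n^{-k/(2k+1)}$. Both are polynomially faster than the rate of Li et al. (2023), whose mean model agrees with (1) at $\tau=1/2$ for conditionally symmetric errors. The assumptions differ, however. Theirs concern smoothness of the covariance, while ours concern smoothness of the paths and of the error density.

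## 4 | MINIMAX OPTIMALITY

**Theorem 3.** *Suppose that $\dim\mathcal H_1=\infty$ if $k<\infty$, and $\dim\mathcal H_1\ge2$ if $k=\infty$. Suppose also that $C_0$ is sufficiently large in terms of the other fixed parameters. Then, for all sufficiently large $n$ and all $M\ge1$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P}E\|\tilde\beta-\beta_0\|_\Sigma^2\ge c(\log n)^{-C}\varepsilon_n^2.$$
*The infimum is over all estimators based on all $L$ responses and $pM$ scans of each subject. The bound remains valid if the covariate law and the visit densities are known.*

Thus (11) is the minimax rate up to logarithms. The exponents in (8) describe three obstacles:

- $\kappa_1$ comes from a fine temporal fluctuation of one covariate that is related to the shape of the error density.
- $\kappa_2$ comes from an interaction between such fluctuations in all $p$ covariates.
- $\kappa_3$ comes from a narrow feature of the error density, which is blurred unless all covariates are determined accurately at the response time.

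Table 2 gives the twice differentiable case.

**TABLE 2** The exponent $\kappa$ for $r=2$.

| | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| $p=1$ | $\frac12$ | $\frac1{3+\alpha}$ | $0$ |
| general $p$ | $\max\{\frac12,\frac{p-1}\alpha\}$ | $\max\{\frac{2p-1}{3p+\alpha},\frac{p-1}\alpha\}$ | $\frac{p-1}\alpha$ |

**Corollary 1.** *Under the conditions of Theorem 3, the following statements hold up to logarithmic factors.*

*(a) For fixed $M$, the minimax rate is $n^{-1/(2+1/k+\kappa)}$. It equals the synchronous rate $n^{-1/(2+1/k)}$ if and only if $p=1$, $M\ge3$ and $r\ge2$.*

*(b) For $M\asymp n^\chi$ with $\chi>0$, the synchronous rate is attainable if and only if*
$$\chi\ge\frac1{r(2+1/k)}\max\Big(\frac{\kappa_1}{2+\kappa_1},\frac{\kappa}{1+\alpha\kappa}\Big).$$
*For $r\ge2$, the threshold is $(p-1)/\{pr\alpha(2+1/k)\}$.*

Both parts follow by comparing the terms in (11). For (a), note that $\kappa_2=0$ forces $p=1$ and $\theta=1$, and then $\kappa_1=\kappa_3=0$.

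The threshold in (b) is strictly below $1/\{r(2+1/k)\}$, the value at which the interpolation error $M^{-r}$ reaches the synchronous rate. Hence the coefficient can be estimated at full accuracy with polynomially fewer scans than reconstructing the paths to that accuracy would need. For vector covariates, one scan and $r=2$, part (a) gives $n^{-2/5}$ when $p=1$. The exponent familiar from kernel weighting is thus optimal for quantiles with one scan and improvable with two.

## 5 | DISCUSSION

Within our model, and with at least three scans of twice differentiable paths, aligning the modalities with each other removes the polynomial cost of asynchrony. Aligning them with the response is then unnecessary at the level of exponents.

The results have several limits. The powers of $\log n$ are not determined, and the estimator uses $(r,\alpha,k,\varrho,C_0)$. We have not studied its finite-sample behavior. The dense regime concerns scans, since the number of responses stays bounded. Measurement error and informative visit times are excluded, and either may change the rates. Finally, the lower bounds involving $\kappa_1$ and $\kappa_2$ use error laws that depend on the covariate paths, so a narrower model could allow faster rates there. The bound involving $\kappa_3$ uses only dependence on current covariate values.

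## SUPPORTING INFORMATION

Symbols introduced within one of the following sections are local to it.

### S1 | Proof of Theorem 1

**Lemma S1.** *Let $h=ze^{\mathrm i\varphi}$, where $z$ and $\varphi$ are fixed real functions on $I$ with*
$$\|z\|_r\le\xi,\qquad\|z-z(0)\|_r\le\omega\xi,\qquad\|\varphi-\varphi(0)\|_r\le\omega.$$
*Then $\sum_{l\ge0}E_*D_lh=h(0)$, $|E_*D_lh|\le C\xi\sigma_l$ and $E_*|D_lh|^2\le C\xi^2\gamma_l$.*

*Proof.* We first show that
$$\Big|\int_IK_bh-h(0)\Big|\le C\xi\omega b^r\qquad(0<b\le b_0).\tag{S1}$$
The flat top gives, for integers $q\ge0$ and $|ab|\le1$,
$$\int_{\mathbb R}b^{-1}K(w/b)\,w^qe^{\mathrm iaw}\,dw=\mathbb 1\{q=0\}.\tag{S2}$$
Replacing this integral by the one against $K_b$ over $I$ changes it by $O(b^{q'})$ for every $q'$. Also, for each $s\ge0$,
$$\int_I|K_b||w|^s\le Cb^s,\qquad\int_IK_b^2(|w|+b)^{2s}\le Cb^{2s-1}.$$

If $r\le1$ or $\omega\le1$, then $\|h-h(0)\|_r\le C\xi\omega$. Taylor's formula, $\int_IK_b=1$ and (S2) with $a=0$ give (S1).

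If $r>1$ and $\omega>1$, then $\omega b\le1$. Write $\varphi(w)=\varphi(0)+aw+Q(w)+O(\omega|w|^r)$. Here $|a|\le\omega$, and $Q$ collects the Taylor terms of degrees $2,\dots,d$, so $|Q(w)|\le C\omega w^2$. Let $P$ be the Taylor polynomial of $z$ multiplied by $\sum_{q\le d}(\mathrm iQ)^q/q!$. Then
$$|h(w)-e^{\mathrm i\varphi(0)+\mathrm iaw}P(w)|\le C\xi\{\omega|w|^r+(\omega w^2)^{d+1}\}.$$
Against $|K_b|$, this error integrates to at most $C\xi(\omega b^r+b^{d+1})$. The coefficients of $P$ are $O(\xi b^{-d})$ and $P(0)=z(0)$. By (S2), the main term integrates to $h(0)+O(\xi b^r)$. This proves (S1).

The pair $(\Gamma,h^\circ)$ is independent of $W_1$, and $E_*\Gamma=1$. Hence $E_*D_lh=\int_I\dot K_lh$ for $l\ge1$. The two claims about means follow from (S1) by telescoping.

The second moment bound is immediate for $D_0$ and for the first row of Table 1. In the other three rows, $|h-h^\circ|(w)$ is at most $C\xi\omega$ times, respectively,
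$$1,\qquad(|w|+b_l)^{r_0},\qquad(|w|+b_l)^{\min(r,2)}.$$
The corresponding values of $E_*\Gamma^2$ are $1$, $4/b_l$ and $16/b_l^2$. These give the listed costs for the first term in (4). The integral in (4) vanishes when $h^\circ$ is constant. In the last row, $h^\circ$ satisfies the hypotheses with $2\xi$ in place of $\xi$. The integral is then $O(\xi\omega b_l^r)$ by (S1), and its contribution $O(\xi^2\omega^2b_l^{2r-2})$ is within the listed cost. ∎

**Lemma S2.** *If $\mathbf l\in\mathcal I_m$, then $\prod_j\gamma_{l_j}\le C\bar mV(\varepsilon)$.*

*Proof.* Suppose first that $\omega\ge1$. We claim that
$$\gamma_l\sigma_l^\kappa\le\omega^{(1+\alpha\kappa)/p}\qquad(l\ge0).\tag{S3}$$
For $l=0$ the left side is $\omega^{1/r_0}$, and the claim follows from $\kappa\ge\kappa_3$. For $l\ge1$ and $\kappa\ge1/r$, the left side is at most
$$b_l^{-1}(\omega b_l^r)^\kappa\le b_0^{-1}(\omega b_0^r)^\kappa\le\omega^{1/r_0}.$$
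If $\kappa<1/r$, then $\theta>0$ and $2\theta-1+r\kappa\ge0$, because $\kappa\ge\kappa_1$. The function $b\mapsto\min(b^{-1},\omega^2b^{2\theta-1})(\omega b^r)^\kappa$ is therefore maximal at $b=\omega^{-1/\theta}$. Its value there is $\omega^{\{1-\kappa(r-\theta)\}/\theta}$, and (S3) follows from $\kappa\ge\kappa_2$.

Multiplying (S3) over $j$ and using $\prod_j\sigma_{l_j}\ge\varepsilon\bar m^\alpha$ gives
$$\prod_j\gamma_{l_j}\le\omega^{1+\alpha\kappa}(\varepsilon\bar m^\alpha)^{-\kappa}\le C\bar m\Lambda(\Lambda^\alpha/\varepsilon)^\kappa.$$

Now suppose that $\omega<1$, so that $\gamma_0=1$ and $1\le\bar m\le1/\Lambda$. The case $\mathbf l=0$ is trivial. For $l\ge1$ we have $\gamma_l\sigma_l^{\kappa_1}\le\omega^{2+\kappa_1}\le1$. Hence, for $\mathbf l\ne0$,
$$\bar m^{-1}\prod_j\gamma_{l_j}\le C\Lambda^{2+\kappa_1}\varepsilon^{-\kappa_1}\bar m^{1+\kappa_1-\alpha\kappa_1}.$$
The right side is monotone in $\bar m$. Its values at the two endpoints are $C\Lambda^2(\Lambda/\varepsilon)^{\kappa_1}$ and $C\Lambda(\Lambda^\alpha/\varepsilon)^{\kappa_1}$. Both are at most $CV(\varepsilon)$, since $0\le\kappa_1\le\kappa$. ∎

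*Proof of Theorem 1.* Under $E_*$, condition on $Z$, $T$ and the nodes that define the $P_j$, and write $E'$ for the conditional expectation. The response and the remaining nodes of the different covariates are then independent. By (3), Lemma S1 applies with $\varphi=m\langle\tilde Z_j,\beta_j\rangle$ and with $z=1$ or $z=\langle\tilde Z_j,v_j\rangle$. Put $\xi=\sum_j\|\langle Z_j,v_j\rangle\|_r$. Multiplying over covariates, we obtain
$$\sum_{\mathbf l}E'\langle\Psi_{m,\mathbf l},v\rangle=\langle Z(T),v\rangle e^{\mathrm im\langle Z(T),\beta\rangle},$$
$$|E'\langle\Psi_{m,\mathbf l},v\rangle|\le C\xi\prod_j\sigma_{l_j},\qquad E'|\langle\Psi_{m,\mathbf l},v\rangle|^2\le C\xi^2\prod_j\gamma_{l_j}.$$

Since $\sigma_l\le2^{-rl}$, we have $|\mathcal I_m|\lesssim1$, $\mathcal I_m$ is empty for $\bar m>n$, and
$$\sum_{\mathbf l\notin\mathcal I_m}\prod_j\sigma_{l_j}\le\sum_{\mathbf l}\min\big(\varepsilon\bar m^\alpha,2^{-r(l_1+\dots+l_p)}\big)\lesssim\min(1,\varepsilon\bar m^\alpha).$$
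The conditional density of $Y$ multiplied by $\eta(y/2)$ has bounded norm in the periodic space $H^{\alpha-1/2}[-\pi,\pi]$. Thus $\sum_m\bar m^{2\alpha+1}|E'a_m(Y)|^2\le C$. By (2) and the Cauchy–Schwarz inequality, the conditional bias of $\langle\Psi,v\rangle$ is
$$\lesssim\xi\Big\{\sum_m\bar m^{-2\alpha-1}\min(1,\varepsilon^2\bar m^{2\alpha})\Big\}^{1/2}\lesssim\xi\varepsilon.$$

The conditional density is bounded. Parseval's identity in $y$, followed by Lemma S2, gives
$$E'\langle\Psi,v\rangle^2\le C\sum_m\bar m^{-2}E'\Big|\sum_{\mathbf l\in\mathcal I_m}\langle\Psi_{m,\mathbf l},v\rangle\Big|^2\lesssim\xi^2V(\varepsilon)\sum_{\bar m\le n}\bar m^{-1}\lesssim\xi^2V(\varepsilon).$$
Finally, $E\xi^2\le C\|v\|_\Sigma^2$ by Assumption 2, and $\varpi$ is bounded. ∎

### S2 | Proof of Theorem 2

**The preconditioner.** Let $\bar\Sigma$ be block diagonal with blocks $\bar\Sigma_j=E\{Z_j(S_{j1})\otimes Z_j(S_{j1})\}$. Assumption 1 gives $\Sigma\preceq pC_0^2\bar\Sigma$, and Assumption 2 gives $\bar\Sigma\preceq C_0\Sigma$.

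We use the following consequence of the operator Bernstein inequality (Tropp, 2015, Chapter 7; see Minsker, 2017, for Hilbert spaces). Let $\Xi_i$ be independent copies of a centered self-adjoint Hilbert–Schmidt operator $\Xi$, with $\|\Xi\|\le R$ and $E\Xi^2\preceq G$. Then
$$P\Big(\Big\|N^{-1}\sum_{i\le N}\Xi_i\Big\|>\tfrac12\Big)\le C\frac{\operatorname{tr}G}{\|G\|}\exp\Big(-\frac{cN}{\|G\|+R}\Big).$$
Take $y=(\bar\Sigma_j+\lambda)^{-1/2}Z_j(S_{j1})$ and $\Xi=y\otimes y-E(y\otimes y)$. We may use $R=1/\lambda$ and $G=\lambda^{-1}\{E(y\otimes y)+e\otimes e\}$ for a unit vector $e$. The bound is at most $C(1+\lambda^{-1})e^{-cN\lambda}\le C/n$, because $N\lambda\ge c\log^3n$. Outside an event of probability $C/n$, therefore,
$$c(\Sigma+\lambda)\preceq A\preceq C(\Sigma+\lambda).\tag{S4}$$
The loss never exceeds four, so the exceptional event contributes $O(1/n)$. We now condition on an $A$ satisfying (S4). Assumption 3 gives
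$$\operatorname{tr}(A^{-1}\Sigma)\le C\sum_\nu\frac{\mu_\nu}{\mu_\nu+\varepsilon^2}\le C\varepsilon^{-1/k}.$$

**The error of one score estimate.** Fix $\|\beta\|\le1$, and write $|v|=\|A^{-1/2}v\|$ for $v\in\mathcal H$. Theorem 1 gives
$$|E_*(\varpi\Psi)-U|\lesssim\varepsilon,\qquad s_*^2:=E_*|\Psi|^2\lesssim V(\varepsilon)\varepsilon^{-1/k}=n\varepsilon^2.$$
By (10), given the histograms, $\hat U$ has variance at most $Cs_*^2/N$ in this norm and has mean $E_*\{\varpi\Psi\prod(g_j/\hat g_j)(S)\}$.

Let $\Delta_j$ be the error of the unclipped histogram. The Lipschitz condition and binomial fourth moments give $\|E\Delta_j\|_\infty\le CN^{-1/2}$ and $E\int\Delta_j^4\le C/N$. With sums and products over the selected scans,
$$\prod(g_j/\hat g_j)(S)=1-\sum(\Delta_j/g_j)(S)+O\Big\{\sum\Delta_j^2(S)\Big\}.$$
This is Taylor's formula when every error is at most $1/(2C_0)$ in absolute value. Otherwise it follows from clipping.

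Each selected time has a density bounded by $C_0$ under $E_*$. By the Cauchy–Schwarz inequality, the contribution of the remainder has mean square at most $Cs_*^2/N$. Each linear term has the form $\int\Delta_jH$ for a fixed $\mathcal H$-valued function $H$ with $\int|H|^2\le Cs_*^2$. Its mean has norm $O(s_*N^{-1/2})$. Its centered part is an average of $N$ independent centered bin averages of $H$, with variance at most $Cs_*^2/N$. Altogether,
$$E|\hat U(\beta)-U(\beta)|^2\lesssim\varepsilon^2.\tag{S5}$$

**Contraction.** Put $\delta=\beta-\beta_0$. Assumption 4 and the bound $\|\delta\|\le2$ give
$$\langle U(\beta),\delta\rangle\ge c\|\delta\|_\Sigma^2,\qquad\langle U(\beta),v\rangle\le C\|\delta\|_\Sigma\|v\|_\Sigma.$$
By (S4), $|U(\beta)|\le C\|\delta\|_\Sigma$ and $\|\delta\|_\Sigma^2\ge c\|\delta\|_A^2-4\lambda$. Expanding the square shows that, for large $n$,
$$\|\delta-(\log n)^{-1}A^{-1}U(\beta)\|_A^2\le(1-c/\log n)\|\delta\|_A^2+C\lambda.$$
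The projection in (7) does not increase the distance to $\beta_0$. Each iterate is independent of the next two batches, so (S5) applies to it.

Let $e_t$ be the expected squared $A$-distance from $\beta_0$ after $t$ updates. Young's inequality gives
$$e_{t+1}\le\{1-c/(2\log n)\}e_t+C(\log n)^C\varepsilon^2.$$
Since $e_0\le1+\lambda$ and $t_n\ge\log^3n$, we get $e_{t_n}\lesssim\varepsilon^2$. The theorem follows from (S4). ∎

### S3 | Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$ and $V=V(\varepsilon)$. Take all visit times independent and uniform on their ranges. We construct response laws with different quantiles that become nearly indistinguishable once the unobserved parts of the paths are averaged out.

**Scales.** Choose a number $p'$ of perturbed covariates, a frequency $\Omega$ and a relative width $B$ from Table S1, using the first row that applies.

**TABLE S1** Scales for the lower bound.

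| Row | Condition | $p'$ | $\Omega$ | $B$ |
|---|---|---|---|---|
| 0 | no term of (9) exceeds 1 | $0$ | $1$ | $1$ |
| 1 | the second term is largest | $1$ | $1$ | $(\varepsilon/\Lambda)^{1/r}$ |
| 2 | $\kappa=\kappa_3$ | $0$ | $\varepsilon^{-1/\alpha}$ | $1$ |
| 3 | $\kappa=\kappa_1$ | $1$ | $1/\Lambda$ | $(\varepsilon/\Lambda^\alpha)^{1/r}$ |
| 4 | $\kappa=\kappa_2$ | $p$ | $B^{-\theta}/\Lambda$ | $(\varepsilon/\Lambda^\alpha)^{1/\{p(r-\theta)+\alpha\theta\}}$ |

Outside row 0 we have $\Lambda>\varepsilon$, so $M\le n^{1/r}$. Whenever $p'>0$, we have $n^{-C}\le B\le1$, $\Lambda\Omega\le B^{-\theta}$ and $\theta<1$. The last inequality holds because $\theta=1$ implies $\kappa_1=0$ and $\kappa_2\le\kappa_3$. In rows 1 and 3, $\kappa_1>0$ and hence $r\kappa_1=1-2\theta$. Substitution gives $\Omega\ge1$ and
$$\varepsilon\Omega^\alpha\le(\Omega\Lambda B^r)^{p'},\qquad V\asymp\begin{cases}\Omega^{-1}(\Lambda\Omega)^{p/r_0}&\text{in row 2},\\ \Omega^{-1}(\Lambda^2\Omega^2B^{2\theta-1})^{p'}&\text{otherwise}.\end{cases}\tag{S6}$$

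**Paths.** Put $\vartheta=(\log n)^{-2}$, $b=B/M$ and $a=\vartheta b^r$. Choose $C_2>1/r+1/r_0$ so that $b\ge n^{-C_2}$ whenever $p'>0$. Define
$$x_j(s)=c_0R_j+\vartheta\sum_{D,t',q}z_{jDt'q}D^r\Big(\frac{s-t'}D\Big)^q\eta\Big(\frac{s-t'}D\Big)+\mathbb 1\{j\le p'\}\,a\sum_{t'\in b\mathbb Z}\zeta_{jt'}\eta\Big(\frac{s-t'}b\Big).$$
The first sum is over dyadic $D\in[n^{-C_2},1]$, centers $t'\in(D/4)\mathbb Z$ and integers $0\le q\le\lfloor r\rfloor$. All coefficients are independent. The $R_j$ and $\zeta_{jt'}$ are uniform signs. The $z$'s have density proportional to $\eta^{2N_1}$, where $N_1=\lceil1/r_0\rceil$. The constant $c_0>0$ is small, depending on $p$ and $L$.

Each scale contributes $O(\vartheta)$ to $\|x_j\|_r$, and there are $O(\log n)$ scales. Hence $\|x_j\|_r\le2c_0$ for large $n$.

For $j\le p'$, let $\zeta_j(t)$ be the sign of the bump in the last sum whose center is nearest to $t$. This bump equals one at $t$, so $x_j^-(t)=x_j(t)-a\zeta_j(t)$ does not involve its sign. For $j>p'$, put $\zeta_j=1$ and $x_j^-=x_j$. Let $O_j$ consist of the scan times and scanned values of $x_j$, and define
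$$m_j(\xi)=\sup_tE\Big|E\big[\zeta_j(t)e^{\mathrm i\xi x_j^-(t)}\mid O_j\big]\Big|^2\le1.$$

**Lemma S3.** *(a) In row 2, $m_j(\xi)\lesssim\{\Lambda\min(|\xi|,n)\}^{-1/r_0}$.*

*(b) For $j\le p'$, $m_j(\xi)\lesssim Ba^2\xi^2+B^{2r+1-2\theta}$.*

*Proof.* Fix $j$ and $t$. Let $u_l$ be the minimum of 1 and $M$ times the distance from $t$ to its $l$th nearest scan, with $u_l=1$ for $l>M$. On $\{u_l<1\}$, the vector $(u_1,\dots,u_l)$ has density at most $2^l$.

Both parts use the following device. Given an index $i$, take a dyadic $D\in(u_i/(4M),u_i/(2M)]$ and the point $t'\in(D/4)\mathbb Z$ nearest to $t$. Put $\eta_*(s)=\eta\{(s-t')/D\}$. Call a scan *inner* if it is among the $i-1$ nearest and is closer than $1/M$ to $t$. Inner scans lie within $4D$ of $t$. The function $\eta_*$ vanishes at all other scans and equals one within $3D/8$ of $t$.

Suppose that $D\ge n^{-C_2}$ and that $P$ is a polynomial of degree at most $\lfloor r\rfloor$. Adding $P\eta_*$ to the path then shifts the coefficient vector $\mathbf z=(z_{jDt'q})_q$ by a vector $\mathbf h$ with
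$$|\mathbf h|\le C\vartheta^{-1}D^{-r}\sup_{|s-t|\le D}|P(s)|.\tag{S7}$$
Let $\rho$ be the density of $\mathbf z$. Its square root is smooth and compactly supported, and its derivatives of order $N_1$ are bounded by $C\sqrt\rho$. Below we condition on the scan times and on all coefficients that are not being varied. By Jensen's inequality, revealing these coefficients can only increase the quantity to be bounded.

(a) Take $i=\lfloor r\rfloor+1$ and $P(s)=\vartheta D^r\prod_{S\text{ inner}}\{(s-S)/D\}$. Then $|\mathbf h|\le C$. A shift along $\mathbf h$ changes no scanned value, and it changes $x_j(t)$ at speed
$$\Delta=|P(t)|\ge c\vartheta\Lambda\,u_1\cdots u_{i-1}u_i^{\,r-i+1}.$$
For a bounded function $H$ of the scanned values and real $y$,
$$\int He^{\mathrm i\xi x_j(t)}\rho(\mathbf z-y\mathbf h)\,d\mathbf z=e^{\mathrm i\xi yP(t)}E\{He^{\mathrm i\xi x_j(t)}\}.$$
Differentiate $N_1$ times at $y=0$ and apply the Cauchy–Schwarz inequality. This gives $|\xi\Delta|^{N_1}|E\{He^{\mathrm i\xi x_j(t)}\}|\le C(E|H|^2)^{1/2}$. Now let $H$ be the conjugate of the conditional expectation of $e^{\mathrm i\xi x_j(t)}$. The mean square of that conditional expectation is then at most $C\min(1,|\xi\Delta|^{-2N_1})$.

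Set $\Delta=0$ when $D<n^{-C_2}$, an event of probability at most $8Mn^{-C_2}\le8n^{-1/r_0}$. For $0<y<1$, the density bound gives
$$\Pr(u_1\le y)\le2y,\qquad\Pr(u_1\cdots u_i\le y)\le Cy\log^{i-1}(e/y).$$
Use the first inequality when $r<1$ and the second when $r\ge1$. In both cases, $\Pr(\Delta\le y)\lesssim(y/\Lambda)^{1/r_0}$ for all $y\ge1/n$. Sum over the dyadic values $y=2^l/\min(|\xi|,n)$, $l\ge0$. Since $2N_1>1/r_0$, this proves (a).

(b) The claim is trivial if $B\ge1/32$, so assume $B<1/32$. Put $q=\min(M-1,\lfloor r\rfloor)$. Since $\theta<1$, we have $q\in\{0,1\}$, and (5) gives
$$B^{1-2\theta}=\max\big(B^{1-q},\ \mathbb 1\{M\ge q+2\}B^{q+2-2r}\big).\tag{S8}$$
Write $\zeta=\zeta_j(t)$. Its bump vanishes at distance $2b$ or more from $t$. If $u_1\ge2B$, then $\zeta$ is independent of the scanned values and of $x_j^-(t)$, so the conditional expectation is zero. The event $u_{q+2}<32B$ has probability at most $C\mathbb 1\{M\ge q+2\}B^{q+2}$, which is within the claimed bound by (S8).

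On the remaining event $\mathcal E=\{u_1<2B,\ u_{q+2}\ge32B\}$, take $i=q+2$, so that $D>8b$. Let $P$ be the polynomial of least degree that agrees with the bump at the inner scans. It is either constant or, when $q=1$, affine with slope $O\{M/\max(B,u_2)\}$. The slope bound follows from the Lipschitz constant $C/b$ of the bump when $u_2<4B$, and from the distance between the two scans otherwise. Thus $|P(t)|\le C$, and (S7) gives
$$a|\mathbf h|\le CB^ru_{q+2}^{\,q-r}\max(B,u_2)^{-q}.$$

The function $P\eta_*$ agrees with the bump at every scan. Indeed, $\eta_*=1$ wherever the bump is nonzero, and both functions vanish at the remaining scans. The scanned values therefore depend on $(\mathbf z,\zeta)$ only through $\mathbf w=\mathbf z+a\zeta\mathbf h$. Moreover, $x_j^-(t)$ is a function of $\mathbf w$ minus $a\zeta P(t)$. Writing the exponential of this last term as a cosine and a sine, we get
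$$\big|E[\zeta e^{\mathrm i\xi x_j^-(t)}\mid\mathbf w]\big|^2\le E[\zeta\mid\mathbf w]^2+Ca^2\xi^2.$$
With $\rho_\pm=\rho(\cdot\mp a\mathbf h)$,
$$E\big(E[\zeta\mid\mathbf w]^2\big)=\frac12\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}\le\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le Ca^2|\mathbf h|^2.$$

Finally, $\Pr(\mathcal E)\le4B$. Splitting according to how many of $u_2,\dots,u_{q+2}$ are below one, the density bound and (S8) give
$$E(a^2|\mathbf h|^2\mathbb 1_{\mathcal E})\le CB^{2r+1-q}\Big(1+\mathbb 1\{M\ge q+2\}\int_B^1u^{2q-2r}\,du\Big)\lesssim B^{2r+1-2\theta}.\qquad∎$$

**Covariates and coefficients.** Let $J=\lfloor\varepsilon^{-1/k}\rfloor$, $\iota=\varepsilon\sqrt J/2\le1/2$ and $\delta=\varepsilon(\log n)^{-C_3}$, where $C_3$ is a large constant chosen last. Take orthonormal vectors $e_j\in\mathcal H_j$ for $j\le p$ and $e_1',\dots,e_J'\in\mathcal H_1$. In the RKHS case, choose eigenfunctions of the kernel operators, so that the $Z_j$ below arise from square integrable $X_j$.

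Let $R$ be a uniform sign and let $\nu_*$ be uniform on $\{1,\dots,J\}$, independently of everything else. For $\pi\in\{-1,1\}^J$, put
$$Z(t)=2\sqrt p\sum_jx_j(t)e_j+\iota Re'_{\nu_*},\qquad\beta_\pi=\frac1{2\sqrt p}\sum_je_j+\frac\delta\iota\sum_\nu\pi_\nu e'_\nu.$$
Then $\langle Z(t),\beta_\pi\rangle=x(t)+\varsigma\delta$, where $x=\sum_jx_j$ and $\varsigma=R\pi_{\nu_*}$. For small $c_0$ and large $n$, we have $\|Z\|_r\le1$ and $\|\beta_\pi\|\le1$.

The operator $\Sigma$ is diagonal in the chosen vectors. It has $p$ eigenvalues in $[4pc_0^2,1]$ and $J$ eigenvalues equal to $\varepsilon^2/4$. The last term of $Z$ is constant in time. Hence Assumptions 1–3 hold for sufficiently large $C_0$, and the law of $Z$ does not depend on $\pi$.

**Responses.** Let $\eta_0$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,\lceil p/r_0\rceil$. Let $Q$ be the polynomial of degree at most $p'$ with $Q(p'-2i)=(-1)^i$ for $0\le i\le p'$. It maps a sum of $p'$ signs to their product. Define
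$$\Phi(y)=Q(y/a)\eta_0(\Omega y),\qquad\zeta=\prod_j\zeta_j,\qquad x^-=\sum_jx_j^-.$$
When $p'>0$, we have $\Omega a\le\vartheta B^{r-\theta}\le\vartheta$. In every row, therefore, for large $n$,
$$\zeta(t)\,\Phi\{x(t)-x^-(t)\}=1.\tag{S9}$$
Also $\Phi(y)=(\Omega a)^{-p'}\Phi_1(\Omega y)$, where $\Phi_1$ is supported in $(-1,1)$ and each of its derivatives is bounded uniformly in $n$ and $M$. By (S6), for $C_3>2p$,
$$\delta\|\Phi'\|_{H^{\alpha-1/2}}\le C\delta\,\Omega^\alpha(\Omega a)^{-p'}\le C(\delta/\varepsilon)\vartheta^{-p}\to0.\tag{S10}$$

Fix a smooth compactly supported density $f_0$ that equals a constant $f_*>0$ on $[-2,2]$ and whose distribution function satisfies $F_0(0)=\tau$. Put
$$G_t(y)=x(t)\eta(y)+\varsigma\delta\,\zeta(t)\,\Phi\{y-x^-(t)-\varsigma\delta\}.$$
Given all the variables above and the response times, let $(Y_1,\dots,Y_L)$ have density
$$\prod_lf_0(y_l)\Big\{1-\sum_lG'_{T_l}(y_l)\Big\}.\tag{S11}$$
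Each $G_t$ is supported in $[-2,2]$. By (S10), Sobolev embedding and the choice of $c_0$, the expression in braces lies in $[1/2,3/2]$. Thus (S11) is a density, and its $l$th marginal distribution function is $F_0-f_*G_{T_l}$.

By (S9), this marginal equals $\tau$ at $x(T_l)+\varsigma\delta$. Its density is at least $f_*/2$ on $[-2,2]$ and has bounded Sobolev norm. These properties survive averaging over the latent coefficients given $Z$, since the quantile is a function of $Z$. So Assumption 4 holds with $\beta_0=\beta_\pi$.

**Information.** Let $\mathfrak h^2$ be the squared Hellinger distance between the laws of one subject's observations for $\varsigma=1$ and $\varsigma=-1$, given $(R,\nu_*)$. The times and scans, denoted by $O$, have the same law in both cases. Given $O$, the response density is (S11) with each $G'_{T_l}$ replaced by its conditional mean. The term $x(t)\eta(y)$ is common to both laws. Hence
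$$\mathfrak h^2\le C\delta^2\sum_lE\int\Big(E\big[\zeta(T_l)\Phi'\{y-x^-(T_l)\}\mid O\big]\Big)^2dy\le C\delta^2\int\xi^2|\hat\Phi(\xi)|^2\prod_jm_j(\xi)\,d\xi.$$
The second inequality uses Plancherel's identity and the independence of the $p$ paths and their schedules.

In row 2 we have $\Omega\le n$. Lemma S3(a) and the vanishing moments of $\eta_0$ bound the last integral, up to logarithms, by
$$\Omega(\Lambda\Omega)^{-p/r_0}\int\xi^2|\hat\eta_0(\xi)|^2\min(1,|\xi|)^{-p/r_0}\,d\xi\le C\Omega(\Lambda\Omega)^{-p/r_0}.$$
In the other rows, use $m_j\le1$ for $j>p'$. For $j\le p'$, Lemma S3(b) and $\Omega a\le B^{r-\theta}$ give $m_j(\xi)\lesssim B^{2r+1-2\theta}(1+\xi^2/\Omega^2)$. The integral is then
$$\lesssim\Omega(\Omega a)^{-2p'}B^{(2r+1-2\theta)p'}\lesssim\Omega(\Lambda^2\Omega^2B^{2\theta-1})^{-p'}.$$
By (S6), $\mathfrak h^2\lesssim\delta^2/V$ in every row, with a logarithmic power that does not depend on $C_3$.

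Changing one coordinate $\pi_\nu$ affects only subjects with $\nu_*=\nu$. The squared Hellinger distance between the two laws of the full sample is therefore at most
$$\frac{n\mathfrak h^2}J\lesssim\frac{n\varepsilon^{2+1/k}}V\Big(\frac\delta\varepsilon\Big)^2=(\log n)^{-2C_3}.$$
For large $C_3$ and $n$, this distance is at most one.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when all neighboring laws on a $J$-dimensional hypercube have squared Hellinger distance at most one, every estimator of $\pi$ has maximal expected Hamming error at least $cJ$. Here
$$\|\beta_\pi-\beta_{\pi'}\|_\Sigma^2=\frac{4\delta^2}J\,\#\{\nu:\pi_\nu\ne\pi'_\nu\}.$$
Rounding any $\tilde\beta$ to the nearest $\beta_\pi$ shows that its maximal risk is at least $c\delta^2=c(\log n)^{-2C_3}\varepsilon_n^2$. All hypotheses share the same covariate law and visit densities, which proves the last assertion of the theorem. ∎
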